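# A quasi-polynomial time 2-approximation algorithm for aircraft scheduling with multiple arrival intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ aircraft can land within a given finite union of time intervals, and we seek the largest separation $\Delta^*$ that can be kept between all landings. Bayen, Tomlin, Ye and Zhang solved the case of one interval per aircraft and left the general case open. Approximating the general case within any factor below 2 is known to be NP-hard. We show that the factor 2 is attained in quasi-polynomial time. For $M$ intervals in total, with rational endpoints of total bit length $L$, a deterministic algorithm lands every aircraft with separation at least $\Delta^*/2$ in time $L^{O(1)}M^{O(\log N)}$. Unless NP has quasi-polynomial time algorithms, no such algorithm has a better ratio. Polynomial time suffices to compute the value $\Delta^*$ within a factor 2. It also suffices, for any fixed $\varepsilon>0$, to land all but $\varepsilon N$ aircraft with separation $\Delta^*/2$.

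## 1 INTRODUCTION

### 1.1 Origins of the problem

A controller adjusts the arrival time of an aircraft by speed changes, vectors, alternative routes and holding patterns. Some of these choices are discrete, so the achievable times form a union of intervals. The largest separation compatible with these sets tells the controller how much margin is available above the rate requested by the airport.

Bayen, Tomlin, Ye and Zhang [1] asked for an algorithm with a guaranteed running time for this problem. They gave exact polynomial algorithms for two cases: one interval per aircraft, and a prescribed landing order. The case of several intervals and a free order, which motivated their model, is the open entry in their summary table. This article determines the best ratio achievable for it in quasi-polynomial time, assuming that NP has no quasi-polynomial time algorithms. We place no restriction on the number, lengths or positions of the intervals. As in [1], the separation is the same for all pairs of aircraft.

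### 1.2 Complexity of the problem, related work

Simons and Sipser [2] proved that feasibility with several intervals is NP-complete. Ju et al. [3] showed that ratios below 2 are NP-hard, even when the intervals are single points. Artiouchine, Baptiste and Dürr [4] gave polynomial special cases and branch-and-cut methods.

In geometry the problem is called *distant representatives*, and constant ratios are known when each set is a single disc or rectangle; see [5]. For finite sets in a metric space it is a case of *fair max-min diversification*. For that problem, Addanki et al. [6] introduced the linear program that we use and obtained the ratio $N+1$. Mahabadi, Narayanan and Sivashankar [7] obtained the ratio 6, in time doubly exponential in the number of distinct sets. Mestre, Trinh and Wirth [8] estimate the optimal value within a factor 4 in polynomial time, and construct a corresponding solution in time exponential in $N$.

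On the line, the existence of a solution within a factor 2 of this linear program can be deduced from a theorem of Aharoni, Berger and Ziv [9] on chordal graphs. Their proof is topological and gives no efficient algorithm. Our contribution is such an algorithm, and its proof does not use [9].

We borrow three ideas. Alternating trees for independent transversals are due to Haxell [10]. Bounding their depth by geometric growth is due to Annamalai [11] and to Graf and Haxell [12], whose algorithms need a multiplicative slack that is absent here. Our removal of three consecutive vertices from a path parallels Csorba's observation [13] that triple subdivision of an edge suspends the independence complex.

The algorithm grows an alternating forest from the aircraft that have no landing time yet. When the forest is stuck, the task of moving the aircraft that obstruct it is another instance of the same problem, on a shortened time axis. The number of additional aircraft that could be landed fractionally at least doubles in the new instance. The recursion therefore has logarithmic depth.

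Section 2 translates the problem into graph terms. Section 3 constructs the new instance, and Section 4 gives the algorithm and the main results. Section 5 discusses what remains open. The Appendix transfers solutions of the new instance back to the original one.

## 2 PROBLEM FORMULATION

Aircraft $i\in\{1,\dots,N\}$, with $N\ge2$, has a nonempty set $S_i=\bigcup_{k=1}^{n_i}[a_{i,k},b_{i,k}]$ of arrival times. The endpoints are rational, $L$ is the bit length of the input, and $M=\sum_i n_i$. Let $\Delta^*$ be the optimum of

$$
\begin{array}{lll}
\textbf{max:}&\Delta\\
\textbf{s.t.:}&t_i\in S_i& i\le N\\
&|t_i-t_j|\ge\Delta& j<i\le N.
\end{array}\tag{1}
$$

### 2.1 Lower bound on the ratio

We include a short proof of the known bound [3].

**Proposition 1.** *It is NP-hard to distinguish $\Delta^*\ge2$ from $\Delta^*\le1$, even when each $S_i$ consists of at most three points.*

**Proof —** Satisfiability is NP-complete with at most three literals per clause and three occurrences per variable [14]. Remove pure literals. Each variable then has a literal that occurs exactly once. For variable $k$, place that occurrence at time $4k+1$, and place the one or two opposite occurrences at $4k$ and $4k+2$. Each clause becomes an aircraft, whose times are those of its literal occurrences. Two distinct times are at distance 1 if they carry opposite literals, and at distance at least 2 otherwise. □

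### 2.2 Transformation into a transversal problem

An *ordered graph* is a graph with linearly ordered vertices, whose adjacency $\sim$ satisfies

$$a<b<c,\ a\sim c\quad\Longrightarrow\quad a\sim b,\ b\sim c.\tag{2}$$

Two vertices *touch* if they are equal or adjacent. Two sets are *separated* if no vertex of one touches a vertex of the other. Let $\Gamma(z)$ be the set of vertices touching $z$.

By (2), $\Gamma(z)$ is an interval of the order, and its parts on either side of $z$ are cliques. Hence $z$ touches at most two members of a family of pairwise separated edges and vertices. If it touches two, it lies between them. Also,

$$a\le z\le b,\quad a,b\in\Gamma(z)\quad\Longrightarrow\quad\Gamma(z)\subseteq\Gamma(a)\cup\Gamma(b).\tag{3}$$

The vertices are partitioned into *classes* $V_1,\dots,V_N$, some of which may be empty. We write $c(z)$ for the class of $z$, and $n\ge2$ for a bound on both the number of vertices and the number of classes.

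A *schedule* is an independent set $T$ with at most one vertex per class. A class is *served* if it meets $T$, and *waiting* otherwise. A *packing* is a set with at most one vertex in each $\Gamma(z)$. We say that $T$ has *excess* $e$ if there is a random packing $P$ with

$$\mathbb E|P\cap V_i|\le1\ \text{ for all }i,\qquad \mathbb E|P|\ge|T|+e.$$

Necessarily $e\le N$.

For $\Delta>0$, define a graph $G_\Delta$ as follows. Class $V_i$ consists of the pairs $(i,t)$ with $t\in S_i$ and $t=a_{j,k}+s\Delta$ for some $j,k$ and some integer $0\le s<N$. Order the vertices by time, breaking ties arbitrarily. Join two vertices if their times differ by less than $\Delta/2$. This is an ordered graph with at most $MN^2\le M^3$ vertices, and its schedules have separation at least $\Delta/2$. Consider the linear system

$$x\ge0,\qquad \sum_{v\in V_i}x_v=1\ \text{ for all }i,\qquad\sum_{v\in\Gamma(z)}x_v\le1\ \text{ for all }z.\tag{4}$$

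**Lemma 1.** *(a) Any set of aircraft that can land with separation $\Delta$ is represented by a packing of $G_\Delta$, with one vertex for each of these aircraft. In particular, (4) is feasible for $0<\Delta\le\Delta^*$.*

*(b) If (4) is feasible, every schedule with $w$ waiting classes has excess $w$.*

**Proof —** (a) Keep the landing order and the chosen intervals, and land each aircraft as early as possible. All times then have the form $a_{j,k}+s\Delta$. They form a packing, because two times in one $\Gamma(z)$ differ by less than $\Delta$.

(b) Lay half-open segments of lengths $x_v$ end to end, in the vertex order. Choose $\theta$ uniformly in $[0,1)$, and let $P$ contain the vertices whose segments meet $\theta+\mathbb Z$. Then $\Pr(v\in P)=x_v$. Each $\Gamma(z)$ occupies a half-open segment of length at most 1, so $P$ is a packing. □

### 2.3 Moves and forests

We change a schedule $T$ only by the following *moves*.

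- A *shift* takes a vertex of a served class that touches no vertex of $T$, and substitutes it for the current vertex of that class.
- A *rotation* replaces distinct $a_1,\dots,a_k\in T$ by $b_1,\dots,b_k\notin T$, where $k\ge1$. It requires that $c(b_{t+1})=c(a_t)$, with indices modulo $k$, and that the edges within $T\cup\{b_1,\dots,b_k\}$ are exactly the $a_tb_t$.
- A *landing* adds a vertex of a waiting class that touches no vertex of $T$.

An *augmentation* is a sequence of shifts and rotations followed by one landing. Shifts and rotations preserve the served classes and the excess.

A *frame* is a vertex set inducing a subgraph of maximum degree at most 1. Finding a schedule for prescribed classes inside a frame is a bipartite matching problem between classes and components.

**Lemma 2.** *If two schedules $T,T^*$ lie in one frame and serve the same classes, then at most $N$ shifts and rotations transform $T$ into $T^*$.*

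**Proof —** If some $b\in T^*\setminus T$ has no neighbor in $T$, shift to it. Otherwise each such $b$ has a unique neighbor $a\in T\setminus T^*$. Map $b$ to the vertex of $T^*$ in class $c(a)$. This maps $T^*\setminus T$ into itself, and any cycle of the map gives a rotation. In both cases we stay in the frame and $|T^*\setminus T|$ decreases. □

Let $I$ be a set of classes containing all waiting classes. Write $X$ for the union of these classes, and $S=T\setminus X$. A *forest on $I$* is a set $\mathcal F$ of edges with endpoints in $X$, such that:

1. the edges of $\mathcal F$ and the vertices of $S$ are pairwise separated;
2. viewed as edges between classes, they form a spanning forest of $I$ with exactly one waiting class, the root, in each tree;
3. $T\cap X$ consists of the endpoint of each edge on the side away from the root.

The waiting classes with no edges form a forest. To *re-root* a tree at a vertex $z$ of one of its classes, give $z$ to $c(z)$, and give every other class its endpoint of the edge leading towards $c(z)$.

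We *make progress* if, by a sequence of moves, we either complete an augmentation or obtain a forest on a larger set of classes.

**Lemma 3.** *Let $z\in X$ not be an endpoint of an edge of $\mathcal F$. The following can be done in polynomial time.*

*(a) If $z$ touches no edge of $\mathcal F$ and at most one vertex of $S$, we can make progress.*

*(b) Suppose that $z$ touches exactly one edge $f\in\mathcal F$ and no vertex of $S$. Then we can either augment, or obtain a forest in which $f$ is replaced by an edge from $z$ to an endpoint of $f$. In the latter case $I$, $S$ and the other edges are unchanged.*

We call operation (b) a *pivot on $z$*.

**Proof —** Let $H$ be the frame formed by $S$ and the endpoints of $\mathcal F$. Lemma 2 converts each change below into moves.

(a) If $z$ touches $y\in S$, add $zy$ to $\mathcal F$ and $c(y)$ to $I$. Otherwise re-root at $z$ inside the frame $H+z$. This serves a waiting class.

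(b) Write $f=yw$ with $y\in T$. Deleting $f$ cuts off a tree $B$ that contains $c(y)$ and no waiting class.

Case 1: $c(z)\notin B$. If $z\sim y$, replace $f$ by $zy$. Otherwise re-root the tree of $\mathcal F-f$ containing $c(z)$ at $z$, inside the frame $H-w+z$. This is an augmentation.

Case 2: $c(z)\in B$. Re-root $B$ at $z$ inside the frame $H-w+z$, so that $y$ is no longer used. If $z\sim w$, replace $f$ by $zw$. Otherwise re-root the tree of $\mathcal F-f$ containing $c(w)$ at $w$, inside the frame $H-y+z$. This is an augmentation. □

## 3 REDUCTION TO AN INSTANCE OF DOUBLE EXCESS

Whenever a pivot below produces an augmentation, we stop, since progress has been made.

### 3.1 Bridges and cells

Suppose that a vertex of $X$ lies strictly between the endpoints of an edge of $\mathcal F$. By (3) we can pivot on it, and this shortens the edge. After at most $n$ such pivots no such vertex remains. We then call the forest *shortened*.

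List its edges in order as $f_i=u_iv_i$, with $u_i<v_i$. A vertex of $X$ either touches both endpoints of some $f_i$, or has one of the following types.

| Endpoints touched | Type |
|---|---|
| none | *remote* |
| only $u_i$ | *left spur* at $f_i$ |
| only $v_i$ | *right spur* at $f_i$ |
| exactly $v_i$ and $u_{i+1}$ | *link* between $f_i$ and $f_{i+1}$ |

A *bridge* is either a remote vertex, or a run of edges $f_i,\dots,f_j$ together with a left spur at $f_i$, a link between each consecutive pair, and a right spur at $f_j$. A link touches no vertex of $S$. A spur touches at most one, on its outer side. So a bridge touches at most two vertices of $S$. It is *blocked* if it touches two.

**Lemma 4.** *Given an unblocked bridge in any forest, shortened or not, we can make progress in polynomial time.*

**Proof —** For a remote vertex, use Lemma 3(a). Otherwise assume by symmetry that the left spur touches no vertex of $S$. Pivot on it. The new edge joins the spur to $u_i$, so the next link becomes a left spur at $f_{i+1}$. Pivot on that link, and continue. At the end the right spur has become remote, and Lemma 3(a) applies. □

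For the rest of this section, the forest is shortened and all its bridges are blocked. Let $Y\subseteq S$ be the set of vertices of $S$ touched by bridges.

Call $f_i$ *right-movable* if, for some $j\ge i$, the edges $f_i,\dots,f_j$ are consecutively linked and $f_j$ has a right spur. Define *left-movable* symmetrically. An edge is movable in both directions exactly when it lies on a bridge.

A blocked bridge has a vertex of $S$ between each of its end edges and the next edge outside it. No vertex of $S$ lies between two linked edges. Therefore:

$$\text{if one of two linked edges lies on a bridge, so does the other.}\tag{5}$$

To each edge that is movable in exactly one direction we associate a *cell* $(l,m,r)$, with *center* $m$.

- If $f_i$ is right-movable, then $l=u_i$, $m=v_i$, and $r$ is the first vertex of $X$ in $\Gamma(v_i)\setminus\Gamma(u_i)$.
- If $f_i$ is left-movable, then $r=v_i$, $m=u_i$, and $l$ is the last vertex of $X$ in $\Gamma(u_i)\setminus\Gamma(v_i)$.

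A cell is an induced path with $l<m<r$. It is in *left position* when the forest uses $lm$, and in *right position* when the forest uses $mr$. All other edges of $\mathcal F$ are called *fixed*, and $Z$ is the set of their endpoints.

**Lemma 5.** *(a) In a cell $(l,m,r)$, every vertex of $X$ strictly between $l$ and $r$ touches both $l$ and $r$.*

*(b) No cell touches a fixed edge or the center of another cell. Cells are disjoint, and any edge between two cells joins the $r$ of one to the $l$ of the next.*

*(c) Every vertex of $X$ touches a center or two vertices of $Z\cup Y$.*

**Proof —** For (a) and (b), consider by symmetry the cell of a right-movable edge $f_i$.

(a) No vertex of $X$ lies between $l$ and $m$. Those between $m$ and $r$ touch $r$ by (2), and touch $l$ by the choice of $r$.

(b) There is a right spur at $f_i$ or a link to $f_{i+1}$, and $r$ is no later than this vertex. So $r$ is itself a right spur or a link.

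Suppose that $r$ is a link. Then $f_i$ has no right spur, since one would lie between $r$ and $u_{i+1}$ and would touch $u_{i+1}$. Hence $f_{i+1}$ is right-movable. By (5) it is not left-movable, so $u_{i+1}$ is the $l$ of its cell.

This proves the first assertion. The others follow from it by (2).

(c) The claim is clear for a remote vertex and for a vertex touching both endpoints of an edge.

Consider a right spur at $f_i$. Either $v_i$ is a center, or $f_i$ is also left-movable. In the latter case the spur ends a bridge, so it touches $v_i\in Z$ and a vertex of $Y$. Left spurs are symmetric.

Consider a link between $f_i$ and $f_{i+1}$. If both edges are fixed, we are done. Otherwise one is movable, and by (5) neither lies on a bridge. Because they are linked, $f_i$ is right-movable or $f_{i+1}$ is left-movable. So $v_i$ or $u_{i+1}$ is a center. □

### 3.2 The reduced instance

Let $D$ be the set of vertices that touch a center or a vertex of $Z$. A *train* is an increasing induced path

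$$p,\ l_1,m_1,r_1,\ \dots,\ l_\ell,m_\ell,r_\ell,\ q$$

whose interior consists of $\ell\ge0$ whole cells. If $p,q\notin D$, then any increasing path of this form is induced, by Lemma 5(b). For $p,q\notin D$, write $p\approx q$ if they are the two ends of a train.

The relation $\approx$ satisfies (2). Indeed, a vertex outside $D$ that lies between $p$ and $q$ cannot lie within the span of a cell. It is adjacent to the two consecutive train vertices around it, so it splits the train into two trains.

The set $S$ avoids $D$ and is independent for $\approx$. To see this, suppose that $p\in S$ starts a train. Then the first cell must be in right position, hence so must the second, and so on. Thus $q$ touches either $p$ or an edge of $\mathcal F$, and $q\notin S$.

The *reduced instance* $(G',T')$ is defined as follows.

- The vertices of $G'$ are the vertices outside $X\cup D\cup Y$ that are not $\approx$-adjacent to a vertex of $Y$.
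- The adjacency is $\approx$, and the classes are those outside $I$, restricted to these vertices.
- The schedule is $T'=S\setminus Y$.

Thus $G'$ is an ordered graph, computable in polynomial time, and its waiting classes are the classes of the vertices of $Y$.

**Lemma 6.** *If $T$ has excess $e$ in $G$, then $T'$ has excess $2e$ in $G'$.*

**Proof —** We first show that every packing $P$ of $G$ contains a packing $P'$ of $G'$ with

$$2|P\cap X|+|P\setminus X|-|P'|\ \le\ 2|\mathcal F|+|Y|.\tag{6}$$

Let $P_0$ be the set of vertices of $P\cap X$ that touch a center. Assign each of them to one cell whose center it touches, and call that cell *occupied*. No cell receives two vertices, since $P$ is a packing.

The *anchors* are the vertices of $Z\cup Y$ and the vertices $l,r$ of all unoccupied cells. There are $2(|\mathcal F|-|P_0|)+|Y|$ anchors.

Say that a vertex $p$ *sees* $q\in P\setminus X$ if $p=q$, or if $p$ and $q$ are the ends of a train whose cells are all occupied.

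*Claim.* A vertex $p$ sees at most one $q$. If it sees $q$, then $P\cap\Gamma(p)\subseteq P_0\cup\{q\}$.

Suppose by symmetry that $p<q$. Let $o_i$ be the vertex assigned to the $i$-th cell of the train, and put $r_0=p$ and $o_{\ell+1}=q$. We show by descending induction that

$$o_{i+1}\in\Gamma(r_i)\qquad(0\le i\le\ell).\tag{7}$$

This holds for $i=\ell$. Suppose that it holds for some $i\ge1$. Since $o_i\ne o_{i+1}$ and $P$ is a packing, $o_i$ does not touch $r_i$. But $o_i\in X\cap\Gamma(m_i)$, so Lemma 5(a) and (2) give $o_i\le l_i$. The train is induced, so $r_{i-1}$ lies before the interval $\Gamma(m_i)$. Thus $r_{i-1}<o_i\le l_i$, and $o_i$ touches $r_{i-1}$. This proves (7).

By (7), the unique vertex of $P$ in $\Gamma(p)$ is either $q$, or the vertex $o_1\in P_0$, which identifies the first cell. In the latter case, the unique vertex of $P$ in $\Gamma(r_1)$ is either $q$ or identifies the second cell, and so on. Hence $p$ determines $q$, and the claim follows.

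Let $P'$ be the set of vertices of $P\setminus X$ that no anchor sees. Charge every other vertex of $P\setminus X$ to an anchor that sees it. Charge every vertex of $(P\cap X)\setminus P_0$ to two anchors that it touches, which exist by Lemma 5(c). By the claim and the packing property, no anchor is charged twice. This gives (6).

It remains to check that $P'$ is a packing of $G'$. Let $q\in P'$. It touches no anchor. By (3) it touches no unoccupied center, and by the packing property it touches no occupied center. Hence $q\notin D\cup Y$.

Every train with an end at $q$ has only occupied cells. Otherwise an anchor of the unoccupied cell nearest to $q$ would see $q$. So $p\approx q$ implies that $p$ sees $q$. It follows that no vertex of $Y$ is $\approx$-adjacent to $q$, so $q$ is a vertex of $G'$. It also follows, by the claim, that no vertex of $G'$ touches two vertices of $P'$ in $G'$.

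Now let $P$ be a random packing that witnesses excess $e$, and put

$$\alpha=\mathbb E|P\cap X|-|\mathcal F|,\qquad\beta=\mathbb E|P\setminus X|-|S|.$$

Since $|T|=|\mathcal F|+|S|$, we have $\alpha+\beta\ge e$. Exactly $|S|$ classes lie outside $I$, so $\beta\le0$. Taking expectations in (6) gives

$$\mathbb E|P'|-|T'|\ \ge\ 2\alpha+\beta\ \ge\ 2(\alpha+\beta)\ \ge\ 2e.$$

The bounds on the classes are inherited from $P$, because $P'\subseteq P$. □

**Lemma 7.** *Given an augmentation of $T'$ in $G'$ with $h$ moves, we can make progress in $G$ in time $h\,n^{O(1)}$.*

The proof is in the Appendix.

## 4 SCHEDULING ALGORITHM

**Theorem 1.** *Let $T$ be a schedule in an ordered graph $G$ with $N$ classes, and let $d\ge0$ be an integer. The algorithm below returns an augmentation or reports failure, in time $n^{O(d+1)}$. If $T$ has excess $e$ and $2^de>N$, it returns an augmentation.*

```
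Algorithm Augment(G, T, d)

if d = 0, return failure
start with the forest on the waiting classes, with no edges
repeat
    shorten the forest
    if some bridge is unblocked
        make progress by Lemma 4
    else
        construct the reduced instance (G', T')
        call Augment(G', T', d - 1)
        if the call fails, return failure
        make progress by Lemma 7
as soon as a landing occurs, return the list of all moves made in G
```

**Proof — Convergence.** Each round that does not end the call enlarges $I$, so there are at most $N+1$ rounds. We prove the last assertion by induction on $d$. For $d=0$ its hypothesis cannot hold, since $e\le N$. For $d\ge1$, the schedule keeps excess $e$ until a landing occurs. By Lemma 6, every reduced instance has excess $2e$. It has at most $N$ classes, and $2^{d-1}(2e)>N$. So no recursive call fails.

**Complexity.** Whether a bridge is blocked depends only on its ends, so bridges can be examined in polynomial time. Let $\tau(d)$ bound the running time, and hence the number of moves returned. Each round makes at most one recursive call, on an instance that is no larger. Lemma 7 gives $\tau(d)\le n^{O(1)}(1+\tau(d-1))$. □

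**Theorem 2.** *For problem (1) with rational endpoints, there are deterministic algorithms that compute:*

*(a) arrival times for all $N$ aircraft with separation at least $\Delta^*/2$, in time $L^{O(1)}M^{O(\log N)}$;*

*(b) a number $\overline\Delta$ with $\Delta^*\le\overline\Delta\le2\Delta^*$, in time $L^{O(1)}$;*

*(c) for any $0<\varepsilon\le1/2$, arrival times for at least $(1-\varepsilon)N$ aircraft with separation at least $\Delta^*/2$, in time $L^{O(1)}M^{O(\log(1/\varepsilon))}$.*

*No constant below 2 can replace 2 in (a) unless NP has quasi-polynomial time algorithms, nor in (b) unless P = NP.*

**Proof —** By [1, Theorem 1], if the order is fixed and the $i$-th aircraft to land uses the interval $[a_i,b_i]$, the optimum is $\min_{i<j}(b_j-a_i)/(j-i)$. Hence $\Delta^*$ has the form $(b-a)/s$, where $a,b$ are input endpoints and $1\le s<N$.

There are at most $M^2N$ such numbers. Let $\overline\Delta$ be the largest positive one for which (4) is feasible, or 0 if there is none. Linear programming finds it in polynomial time, and Lemma 1(a) gives $\overline\Delta\ge\Delta^*$. If $\overline\Delta=0$, every choice of times is optimal.

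Otherwise, start with the empty schedule in $G_{\overline\Delta}$. While $w\ge1$ classes are waiting, call Augment with $d=\lfloor\log_2(N/w)\rfloor+1$. By Lemma 1(b) and Theorem 1, every call succeeds. After $N$ calls, all aircraft land with separation at least $\overline\Delta/2$. This proves (a). It also shows that $\overline\Delta/2\le\Delta^*$, which proves (b).

For (c), stop as soon as $w\le\varepsilon N$. Every call made until then has $d\le\log_2(1/\varepsilon)+1$.

The last assertion follows from Proposition 1. □

The algorithm also applies when there are several runways, and when demand exceeds capacity.

**Corollary 3.** *Suppose that there are several runways, that an aircraft may have different intervals on each, and that separation is required only between landings on the same runway. Given a rational $\Delta>0$ and nonnegative rational weights on the aircraft, one can find in time $L^{O(1)}M^{O(\log N)}$ a schedule with separation $\Delta/2$ whose total weight is at least that of every schedule with separation $\Delta$.*

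Here $M$ counts the intervals on all runways, and $L$ includes $\Delta$ and the weights.

**Proof —** Concatenate the graphs $G_\Delta$ of the runways, with no edges between them and one class per aircraft. The result is an ordered graph. By Lemma 1(a), a best schedule with separation $\Delta$ gives a packing $P$.

Number the aircraft by decreasing weight. For $j=1,\dots,N$, extend the current schedule within the first $j$ classes by calling Augment with $d=\lfloor\log_2N\rfloor+1$ until it fails. At that point the schedule serves at least as many of these classes as $P$ does, since otherwise it would have excess 1. Served classes remain served. So the final schedule dominates $P$ on every prefix, and hence in weight. □

## 5 SUMMARY, OPEN PROBLEMS

The table of [1] can now be completed as follows.

| | order fixed | order not fixed |
|---|---|---|
| $n_i=1$ | exact, polynomial [1] | exact, polynomial [1] |
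| $n_i>1$ | exact, polynomial [1] | ratio 2: value in polynomial time, schedule in quasi-polynomial time; any smaller ratio is NP-hard [3] |

We have not obtained a polynomial running time in Theorem 2(a). The loss comes from restarting the recursion in every round. A polynomial rounding of (4) would in particular find an independent transversal in any path whose vertices are partitioned into triples. This is a form of the cycle-plus-triangles problem [15], for which we know no polynomial algorithm.

Our bounds are worst-case guarantees, and we have not implemented the algorithm. We also leave open the best ratio when separations depend on the aircraft, since property (2) can then fail.

## APPENDIX

This Appendix proves Lemma 7. We simulate the given moves one at a time, and stop as soon as we make progress. Until then we maintain a forest on $I$ with two properties:

- its edges are the fixed edges, together with one of $lm$ and $mr$ from each cell;
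- $S$ is the union of $Y$ and the current schedule of $G'$.

The cells, the sets $X,Y,Z,D$ and the relation $\approx$ are kept as originally defined.

### A.1 Making room for a move

Let $S^+$ consist of $S$ and the vertices introduced by the next move. For a shift or a landing, $S^+$ is independent for $\approx$. For a rotation, its only $\approx$-adjacent pairs are the $a_tb_t$. Each of these pairs is joined by a train, and we call the cells on these trains *inner*.

Consider a component of $S^+$ under $\approx$, with first vertex $p$ and last vertex $q$, possibly equal. Take the maximal increasing path of cells that starts at $q$:

$$q,\ l_1,m_1,r_1,\ \dots,\ l_j,m_j,r_j.$$

No vertex of $S^+$ after $q$ is $\approx$-adjacent to $q$. Therefore no vertex of $S^+$ touches any $r_i$, and none of these cells is inner.

Put these cells in right position, in the order $j,\dots,1$. If cell $i$ is in left position when its turn comes, Lemma 5(b) shows that $r_i$ touches only the edge $l_im_i$. A pivot on $r_i$ then either augments or produces $m_ir_i$.

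Proceed symmetrically to the left of $p$, and repeat for every component. No cell is required to take both positions, since it would then lie on a train between two different components.

Now no non-inner edge of the forest touches $S^+$. Such an edge lies outside the span of each train $a_tb_t$, so by (2) it touches no vertex of that train. Since $\approx$ satisfies (2), distinct components of $S^+$ have disjoint spans. Hence the non-inner edges, the trains $a_tb_t$ and the remaining vertices of $S^+$ are pairwise separated.

### A.2 Shifts and the final landing

For these moves there are no inner cells. After A.1, the new vertex touches no edge of the forest and no vertex of $S$. We can therefore shift to it in $G$, and the forest is preserved.

If the move is the final landing in $G'$, this shift removes some $y\in Y$ from $S$. Take a bridge of the original forest that touched $y$. Its edges are fixed, so they are still present. Each of its spurs, links or remote vertices lies between two vertices of $Z\cup Y$ that it touches. By (3), none of them touches any other current edge or any other vertex of $S^+$. So it is still a bridge, and it is now unblocked. Lemma 4 makes progress.

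### A.3 Rotations

A rotation reverses all inner cells at once, and the resulting edges need not form a forest. We use a parity argument in the style of Sperner's lemma. It shows that we can either simulate the rotation or make progress.

Let $J$ be the set of classes of $a_1,\dots,a_k$, and let $K$ be the set of served classes in $I\cup J$. Thus $|K|=|\mathcal F|+k$. The vertices of $S\setminus\{a_1,\dots,a_k\}$ are separated from everything used below. They stay in place, and we omit them from the notation. A *full set* is an independent set consisting of exactly one vertex from each class of $K$.

**An identity.** Work with formal sums of vertex sets, with coefficients modulo 2. The product of disjoint sets is their union, and $1$ is the empty set. Put $\partial\sigma=\sum_{z\in\sigma}(\sigma\setminus\{z\})$. This operator obeys the product rule, and $\partial(a+b)=0$ for any vertices $a,b$.

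Identify a frame with the product of its components, writing an edge $ab$ as $a+b$. The terms of this product are the maximum independent sets of the frame.

Consider one train $p,l_1,\dots,r_\ell,q$, and put $r_0=p$, $R_{\ell+1}=1$ and $A_{\ell+1}=q$. For $1\le i\le\ell$, define

$$R_i=(m_i+r_i)R_{i+1},\qquad A_i=(l_i+m_i)A_{i+1}+l_ir_iR_{i+1}.$$

Descending induction gives $\partial R_i=0$ and $\partial A_i=R_i$. Hence $\Pi_i=r_{i-1}R_i+A_i$ satisfies $\partial\Pi_i=0$ for $1\le i\le\ell+1$. Expanding, we find

$$
\begin{aligned}
\Pi_i+(r_{i-1}+l_i)\Pi_{i+1}&=r_{i-1}m_iR_{i+1}+(r_{i-1}+m_i)A_{i+1}\\
&=\partial(r_{i-1}m_iA_{i+1}).
\end{aligned}
$$

Multiply by $\prod_{j<i}(r_{j-1}+l_j)$ and sum over $i$. The left side telescopes, and we obtain $\Pi+Q=\partial C$, where

$$\Pi=\Pi_1,\qquad Q=(p+l_1)(r_1+l_2)\cdots(r_\ell+q),$$

$$C=\sum_{i=1}^{\ell}\Big(\prod_{j<i}(r_{j-1}+l_j)\Big)r_{i-1}m_iA_{i+1}.$$

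For $\ell=0$ this means $\Pi=Q=p+q$ and $C=0$.

Unrolling the recurrence for $A_1$ writes $\Pi$ as a sum of $\ell+2$ frames:

- one consists of $p$ and all cells in right position;
- one consists of $q$ and all cells in left position;
- the other $\ell$ contain neither $p$ nor $q$.

Likewise $Q$ is a single frame, and $C$ is a sum of $O(\ell^2)$ frames. All these sets are frames because the train is an induced path.

Use a superscript $t$ for the train joining $a_t$ and $b_t$. Let $B$ be the product of the non-inner edges of the forest. Telescoping once more gives

$$B\,\Pi^1\cdots\Pi^k+B\,Q^1\cdots Q^k=\partial\sum_{h=1}^kB\,Q^1\cdots Q^{h-1}C^h\,\Pi^{h+1}\cdots\Pi^k.\tag{8}$$

Expand every product in (8) into frames. The frames on the left have $|K|$ components, and those under $\partial$ have $|K|+1$.

**Few frames contain a full set.** Call such a frame *useful*. The only vertices of class $c(a_t)$ that occur in (8) are $a_t$ and $b_{t+1}$. A frame of $\Pi^t$ contains at most one of $a_t,b_t$. Consider two consecutive $\Pi$-factors of a useful frame. If factor $t$ omits $a_t$, then factor $t+1$ must contain $b_{t+1}$, and so it omits $a_{t+1}$.

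In the first product of (8), this implication runs around the whole cycle. Only two of its frames can therefore be useful:

- $H_{\rm old}$, which consists of the current forest and all the $a_t$;
- $H_{\rm new}$, which has all inner cells reversed and contains all the $b_t$.

The second product is a single frame $H_Q$, whose components are all edges.

In a useful frame under $\partial$, the factors $h+1,\dots,k$ consist of a run containing their $a_t$, then at most one arbitrary frame, then a run containing their $b_t$. Hence (8) involves $O(n^3)$ useful frames, and we can list them in polynomial time.

**The search.** Join two listed frames if their intersection contains a full set. This is a matching test. Find all frames reachable from $H_{\rm old}$, and let $\mathcal R$ be the family of full sets contained in them. If a listed frame contains one member of $\mathcal R$, then it is reachable, and all its full sets belong to $\mathcal R$. By Lemma 2, we can pass from the current schedule to any member of $\mathcal R$ in polynomially many moves.

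Test by matching whether some reachable frame contains a schedule that serves $K$ and one waiting class. If so, we augment. Assume from now on that none does.

Let $\varphi$ count, modulo 2, the terms of a formal sum that belong to $\mathcal R$. Consider a term $\sigma$ under $\partial$ in (8). It is an independent set of size $|K|+1$. If $\sigma\setminus\{z\}\in\mathcal R$ for some $z$, then the frame of $\sigma$ is reachable. So $c(z)$ is not waiting, and $c(z)\in K$. Then $\sigma$ has exactly two full subsets, and both belong to $\mathcal R$. In every case $\varphi(\partial\sigma)=0$, and (8) gives

$$\varphi(H_{\rm old})+\varphi(H_{\rm new})+\varphi(H_Q)=0.\tag{9}$$

**Conclusion.** Suppose that one of these three frames contains a full set. Each of its edges then serves one class. View the edges as joining classes, and direct each away from the class it serves. Every served class that is incident with an edge has exactly one outgoing edge, and waiting classes have none.

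Apart from the classes served by isolated vertices, each component is therefore a tree with one waiting class, or has exactly one cycle and no waiting class. Here a loop counts as a cycle. A tree admits one assignment of endpoints to its served classes, and a component with a cycle admits two. So the number of full sets is odd exactly when the edges satisfy condition 2 in the definition of a forest.

In particular $\varphi(H_{\rm old})=1$. By (9), one of $H_{\rm new}$ and $H_Q$ is reachable and has an odd number of full sets. Its edges then form a forest, and we move to its unique full set.

- If this frame is $H_Q$, we have a forest on $I\cup J$, which is progress.
- If it is $H_{\rm new}$, the rotation has been simulated and both maintained properties hold.

Each move of $G'$ is thus handled in polynomial time. By A.2, progress is made at the final landing at the latest. This proves Lemma 7. □
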